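# Matching oracle lower bounds for the first iteration of the submodular-supermodular procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Bilmes asked for performance bounds on their procedure for minimizing a difference $f-g$ of submodular functions. We give two such bounds, and show that no algorithm making subexponentially many value queries can improve the constant in either. Both hold in expectation after one iteration, started from a uniformly random permutation. First, the additive error is at most $2\mathbb E g(R)-g(\emptyset)-g(V)$, where $R$ is a uniformly random subset of the ground set $V$. The matching lower bound holds even for the EAR criterion of discriminative structure learning, if the variables and the class may have large alphabets. Second, when $g$ and $-f$ are nonnegative, the procedure attains $1/3$ of the maximum of $g-f$. For these nonnegative instances we also determine the exact tradeoff between the two terms, among algorithms that query $g$ in a single batch and must report a valid lower bound on the maximum.

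## 1 Introduction

Differences of submodular functions arise in feature selection and in learning discriminatively structured graphical models. The submodular-supermodular procedure of Narasimhan and Bilmes [1] minimizes such a difference $f-g$ heuristically. It replaces $g$ by a modular lower bound computed from a random permutation, minimizes the resulting submodular function, and repeats. The first question left open in [1] is to bound the performance of this procedure, or to find another algorithm whose performance can be bounded.

Iyer and Bilmes [2] showed that the minimum of $f-g$ cannot be approximated multiplicatively. They also gave an additive bound, which we recall in Section 2.1. The guarantees in [3] for general differences concern local optimality. Global guarantees are known in special cases, such as sums of monotone submodular and supermodular functions of bounded curvature [4], and sums of a submodular and a linear function [5].

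Much more is known when $f=0$ and $g\ge 0$, which is the problem of unconstrained submodular maximization. The best ratio achievable with polynomially many queries is $1/2$ [6, 7]. One iteration of the procedure was shown to achieve $1/4$ in [8]. Hajiaghayi [9] showed that the modular bound from a random permutation certifies a $\sqrt2-1$ fraction of the maximum, and that this factor is tight for that certificate. A non-adaptive algorithm with ratio $\sqrt2-1$ is also given in [10]. That paper shows that non-adaptive algorithms with polynomially many queries cannot exceed $0.4955$, and reports that their optimal ratio is $2(\sqrt{39}-6)$.

In this paper, we let $f$ be submodular as well, and prove matching upper and lower bounds. The upper bounds hold in expectation. The lower bounds apply to randomized algorithms that make subexponentially many value queries.

1. The additive error of one iteration is at most $\Delta(g)=2\mathbb E g(R)-g(\emptyset)-g(V)$, whatever $f$ is (Theorem 6). No algorithm guarantees a smaller constant multiple of $\Delta(g)$. This remains true when $f-g$ is the EAR criterion of a distribution on large finite alphabets (Theorem 13).
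2. For maximizing the sum of a nonnegative submodular and a nonnegative supermodular function, one iteration has ratio $1/3$ (Theorem 8). No algorithm has a larger constant ratio (Theorem 11).
3. For the same problem, we find all pairs of factors on the two terms that can be certified from a single batch of queries to $g$ (Theorems 8 and 12). At one end of this curve, our lower bound extends the $\sqrt2-1$ barrier of [9] from permutation certificates to all non-adaptive estimates of the maximum.

The ratio $1/3$ can also be reached by optimizing the two terms separately and keeping the better set. That argument needs ratio $1/2$ for the submodular term, which by [10] requires adaptive queries. The procedure reaches $1/3$ from $|V|+1$ values of $g$, all chosen in advance.

## 2 Preliminaries

Throughout, $V$ has $n$ elements, and set functions are accessed through value queries.

**Definition 1.** *A function $g:2^V\to\mathbb R$ is submodular if, for each $i\in V$, the gain $g(S+i)-g(S)$ is nonincreasing in $S\subseteq V-i$. It is supermodular if $-g$ is submodular, and modular if it is both.*

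Modular functions may have a constant term. For a permutation $\pi$ of $V$, let $W_j=\{\pi(1),\dots,\pi(j)\}$ and
$$h_\pi(S)=g(\emptyset)+\sum_{j:\,\pi(j)\in S}\big(g(W_j)-g(W_{j-1})\big).$$

**Proposition 2** (Edmonds [11])**.** *If $g$ is submodular, then $h_\pi\le g$, with equality on every $W_j$.*

The *first iteration* of the procedure draws $\pi$ uniformly and returns a minimizer $A$ of the submodular function $f-h_\pi$. Later iterations never increase $f-g$, so guarantees for $A$ pass to the final output.

We minimize over all subsets, as the text of [1] does. The pseudocode there omits $\emptyset$ and $V$. Comparing its answer with these two sets recovers our version.

### 2.1 Additive error

For a uniformly random $R\subseteq V$, put
$$\mu=\mathbb E g(R),\qquad \Delta(g)=2\mu-g(\emptyset)-g(V).$$
The quantity $\Delta(g)$ is nonnegative for submodular $g$, and does not change when a modular function is added to $g$.

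The additive bound of [2] uses the nondecreasing function
$$g'(S)=g(S)-g(\emptyset)-\sum_{i\in S}\big(g(V)-g(V-i)\big),$$
and gives error at most $g'(V)$. We always have $\Delta(g)=2\mathbb E g'(R)-g'(V)\le g'(V)$, and the gap can be large. If $g$ is the indicator of the proper nonempty subsets and $n\ge2$, then $g'(V)=n$ while $\Delta(g)<2$.

An error of $2\Delta(g)$ follows from known facts. For every permutation,
$$g(S)-h_\pi(S)\le g(S)+g(V\setminus S)-g(\emptyset)-g(V)\le2\Delta(g).$$
The first inequality is the argument of [12, Proposition 2.12], and the second is the random set bound of [6]. What we determine is the exact constant.

### 2.2 Multiplicative guarantees

For multiplicative guarantees we write $s=-f$ and maximize $g+s$. We call $(g,s)$ a *nonnegative instance* if $g\ge0$ is submodular and $s\ge0$ is supermodular.

Any difference of submodular functions takes this form after constants are added, and constants do not affect the sets that the procedure chooses. So a ratio of $1/3$ on nonnegative instances gives, for all submodular $f$ and $g$,
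$$\mathbb E\big[U-(f-g)(A)\big]\ge\tfrac13\big[U-\min(f-g)\big],\qquad U=\max f-\min g.$$

The first iteration also produces the number
$$\nu=\max_S\big(h_\pi(S)+s(S)\big).$$
This is the negative of the variable `val` in [1, Algorithm 1], and it satisfies $\nu\le(g+s)(A)$. We will compare it with what any algorithm could report after a single batch of queries to $g$.

**Definition 3.** *A single-batch algorithm has three phases. It queries $s$ adaptively, then submits one list of queries to $g$, and then queries $s$ without limit. Its cost is the worst-case number of queries in the first two phases. It certifies $(\alpha,\beta)$ if, on every nonnegative instance, it outputs a number $\nu$ such that $\nu\le\max(g+s)$ with probability one, and*
$$\mathbb E\nu\ge\alpha g(S)+\beta s(S)\quad\text{for every }S\subseteq V.$$

The first iteration is a single-batch algorithm of cost $n+1$. The best certifiable pairs will turn out to lie on the curve
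$$\alpha^*(\beta)=\begin{cases}\sqrt{2(1-\beta)(1-2\beta)}-(1-2\beta)&\text{if }0\le\beta\le1/3,\\[2pt](1-\beta)/2&\text{if }1/3\le\beta\le1.\end{cases}$$
Substitution shows that its first part is parametrized by $p\in[1/2,1/\sqrt2]$ through
$$\beta=\frac{1-2p^2}{2(1-p^2)},\qquad 1-2\beta=\frac{p^2}{1-p^2},\qquad\alpha^*(\beta)=\frac p{1+p}.\tag{1}$$

## 3 The first iteration of the procedure

In this section we compare the first iteration with a fixed set $S$. Let $R_{x,y}$ contain each element of $S$ with probability $x$ and each other element with probability $y$, independently. The function $G(x,y)=\mathbb E g(R_{x,y})$ is a polynomial, and
$$G_x(x,y)=\sum_{i\in S}\mathbb E\big[g(R_{x,y}+i)-g(R_{x,y}-i)\big].$$
The derivative $G_y$ is the same sum over $i\notin S$. By submodularity, both derivatives are nonincreasing in both arguments. Write
$$u(t)=G(t,t),\qquad a(t)=G_x(t,t),\qquad b(t)=G_y(t,t).$$
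Then $u'=a+b$, $u(1/2)=\mu$ and $G(1,0)=g(S)$.

We generate $\pi$ by sorting independent uniform times $\tau_i\in[0,1]$, and define
$$B_{p,q}=\{i\in S:\tau_i\le p\}\cup\{i\notin S:\tau_i\le q\}.$$

**Lemma 4.** *For all $p,q\in[0,1]$,*
$$\mathbb E h_\pi(B_{p,q})=g(\emptyset)+\int_0^pa(t)\,dt+\int_0^qb(t)\,dt.$$

*Proof.* Given $\tau_i=t$, the set of predecessors of $i$ is distributed as $R_{t,t}-i$. So the conditional expectation of the coefficient of $i$ in $h_\pi$ is $\mathbb E[g(R_{t,t}+i)-g(R_{t,t}-i)]$. Integrate over the times at which $i$ belongs to $B_{p,q}$, and sum over $i$. □

### 3.1 The expected modular approximation

The coefficients of $\mathbb E h_\pi$ are the Shapley values of $g$. The next lemma says that they approximate $g$ uniformly. Its proof moves $S$ toward the center of the cube from both sides, as in the analysis of the double greedy algorithm [7, 13].

**Lemma 5.** *For every submodular $g$ and every $S\subseteq V$,*
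$$g(S)-\Delta(g)\le\mathbb E h_\pi(S)\le g(S).$$

*Proof.* The upper bound follows from Proposition 2. For $t\le1/2$ we have $(t,t)\le(1-t,t)\le(1-t,1-t)$ coordinatewise. Hence $G_x(1-t,t)\le a(t)$ and $G_y(1-t,t)\ge b(1-t)$. Therefore
$$\begin{aligned}g(S)-\mu&=\int_0^{1/2}\big(G_x(1-t,t)-G_y(1-t,t)\big)\,dt\\&\le\int_0^{1/2}a-\int_{1/2}^1b\\&=\int_0^1a-\big(g(V)-\mu\big),\end{aligned}$$
where the last step uses $b=u'-a$. By Lemma 4 with $(p,q)=(1,0)$, we have $\int_0^1a=\mathbb E h_\pi(S)-g(\emptyset)$. Rearranging gives the lower bound. □

**Theorem 6.** *For all submodular $f$ and $g$, the first iteration returns a set $A$ with*
$$\mathbb E(f-g)(A)\le\min(f-g)+\Delta(g).$$

*Proof.* Let $S$ minimize $f-g$. Then $(f-g)(A)\le(f-h_\pi)(A)\le(f-h_\pi)(S)$. Take expectations and apply Lemma 5. □

Submodularity of $f$ is needed only to compute $A$ efficiently. The same proof applies when both minimizations are restricted to any fixed family of sets, such as the proper nonempty subsets.

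### 3.2 The tradeoff between the two terms

Lemma 5 is useful when $\mu$ is small. When $\mu$ is large, a set $B_{p,q}$ is a better candidate than $S$. The case $p=1/\sqrt2$ of the next lemma gives the known factor $\sqrt2-1$ [9, 10]. For smaller $p$ there is an additional term in $\mu$, which will cancel the loss in Lemma 5.

**Lemma 7.** *If $g\ge0$ is submodular and $1/2\le p\le1/\sqrt2$, then*
$$\mathbb E h_\pi(B_{p,1-p})\ge(2p-1)g(S)+2(1-2p^2)\mu.$$

*Proof.* The function $G$ is nonnegative and concave in each variable. So for $0<t<1$,
$$u(t)+(1-t)a(t)\ge G(1,t)\ge(1-t)g(S),$$
$$u(t)-t\,b(t)\ge G(t,0)\ge t\,g(S).$$
Equivalently,
$$a(t)\ge g(S)-\frac{u(t)}{1-t},\qquad-b(t)\ge g(S)-\frac{u(t)}t.\tag{2}$$

On $[1/2,p]$, let
$$\lambda(t)=\frac{p^2-t^2}{2t(1-t)}.$$
Clearly $\lambda\ge0$, and $\lambda\le1$ because $p^2\le3/4\le2t-t^2$. Differentiating $t(1-t)\lambda=(p^2-t^2)/2$ gives
$$\lambda'=-\frac{1-\lambda}{1-t}-\frac\lambda t.$$
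Combining this with (2), we get
$$a=\lambda u'+(1-\lambda)a+\lambda(-b)\ge g(S)+(\lambda u)'.$$
Since $\lambda(p)=0$ and $\lambda(1/2)=2p^2-1/2$, integration gives
$$\int_{1/2}^pa\ge\big(p-\tfrac12\big)g(S)-\big(2p^2-\tfrac12\big)\mu.\tag{3}$$

We derived (3) using only (2) and $u'=a+b$. These relations remain true when $u(t),a(t),b(t)$ are replaced by $u(1-t),-b(1-t),-a(1-t)$. So the right side of (3) is also a lower bound on $-\int_{1-p}^{1/2}b$. By Lemma 4,
$$\mathbb E h_\pi(B_{p,1-p})=\mu+\int_{1/2}^pa-\int_{1-p}^{1/2}b,$$
and the result follows. □

**Theorem 8.** *The first iteration certifies $(\alpha^*(\beta),\beta)$ for every $\beta\in[0,1/3]$. In particular, on every nonnegative instance,*
$$\mathbb E(g+s)(A)\ge\mathbb E\nu\ge\tfrac13\max(g+s).$$
*The algorithm that outputs $\max\{\nu,\max s\}$ certifies $(\alpha^*(\beta),\beta)$ for every $\beta\in[0,1]$.*

*Proof.* Let $\beta\le1/3$, choose $p$ as in (1), and put $\kappa=1-2p^2\ge0$. We have $\nu\ge h_\pi(S)+s(S)$. Since $s\ge0$, we also have $\nu\ge h_\pi(B_{p,1-p})$. Since $g\ge0$, we have $\Delta(g)\le2\mu$. Lemmas 5 and 7 now give
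$$\begin{aligned}(1+\kappa)\,\mathbb E\nu&\ge(2p-1)g(S)+2\kappa\mu+\kappa\big(g(S)-2\mu+s(S)\big)\\&=2p(1-p)\,g(S)+\kappa\,s(S).\end{aligned}$$
Dividing by $1+\kappa=2(1-p^2)$ gives the pair in (1). For $p=1/2$ this pair is $(1/3,1/3)$.

The number $\max\{\nu,\max s\}$ is at most $\max(g+s)$ because $g\ge0$. It is at least $\nu$, which covers $\beta\le1/3$. For $\beta\ge1/3$, put $\theta=3(1-\beta)/2\in[0,1]$. Then
$$\mathbb E\max\{\nu,\max s\}\ge\theta\,\mathbb E\nu+(1-\theta)s(S)\ge\tfrac{1-\beta}2\,g(S)+\beta s(S).\qquad\square$$

Computing $\max s$ takes one more submodular minimization.

## 4 Lower bounds

In this section and the next, $n=2m$ is even, $0<\epsilon\le1/2$, and
$$Q=\epsilon\exp(\epsilon^2n/4).$$
When an algorithm returns a set, we count that set as one of its queries.

### 4.1 A family of hard instances

We hide a partition by flattening the functions on nearly balanced sets, following [6, 14]. Our family has a parameter $\gamma$. For $\gamma<1$, the values of $g$ on singletons give the partition away. What remains hidden from a single batch is whether the partition is worth using. A similar pairing of two instances with the same first-order information appears in the streaming lower bound for directed cuts in [15].

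Fix $\gamma\in[1/3,1]$, and let
$$c=1+\gamma,\qquad p=\frac1c,\qquad q=\frac\gamma c,\qquad M=\frac{1+\gamma^2}{2c}.$$
Note that $p+q=1$ and $1/4\le q\le p$. Let $O\subseteq V$ have $m$ elements. For a set $S$, write
$$x=\frac{|S\cap O|}m,\qquad y=\frac{|S\setminus O|}m,\qquad t=\frac{x+y}2=\frac{|S|}n,$$
$$d=x-y,\qquad z=\max\{d-\epsilon,0\},$$
and let
$$\hat x=t+\frac z2=\max\Big\{t,\,x-\frac\epsilon2\Big\},\qquad\hat y=t-\frac z2=\min\Big\{t,\,y+\frac\epsilon2\Big\}.$$
Finally, let $\psi(\xi)=\frac c2\operatorname{dist}(\xi,[q,p])^2$, and define
$$g^\pm(S)=x+\gamma y-ct^2\pm\frac c4z^2,\qquad s(S)=\psi(\hat x)+\psi(\hat y).$$

**Lemma 9.** *Both $(g^+,s)$ and $(g^-,s)$ are nonnegative instances. Moreover,*

1. *$g^-+s\le M+\epsilon$ and $g^+\le g^-+1$ on every set;*
2. *$g^+(O)\ge1-\epsilon$ and $s(O)\ge\gamma^2/c-\epsilon$.*

*Proof.* Regard the three functions as functions of $(x,y)\in[0,1]^2$. On each side of the line $d=\epsilon$, their gradients are
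$$\nabla g^+=(1-c\hat y,\ \gamma-c\hat x),\qquad\nabla g^-=(1-c\hat x,\ \gamma-c\hat y),$$
$$\nabla s=\big(\psi'(\hat x),\ \psi'(\hat y)\big).$$
These expressions are continuous across the line, so the functions are continuously differentiable. Both $\hat x$ and $\hat y$ are nondecreasing in $x$ and in $y$, and $\psi$ is convex. So the partial derivatives of $g^\pm$ are nonincreasing in both variables, and those of $s$ are nondecreasing. The gain from adding an element is the integral of a partial derivative over a segment of length $1/m$. Hence $g^\pm$ are submodular and $s$ is supermodular.

Clearly $s\ge0$. Also $g^+-g^-=cz^2/2\in[0,1]$. To see that $g^-\ge0$, write
$$g^-=ct(1-t)+\frac{1-\gamma}2\,d-\frac c4z^2.$$
Since $|d|\le2\min\{t,1-t\}$, we have $t(1-t)\ge|d|/4$. If $d\ge0$, then $z^2\le d$, and so $g^-\ge0$. If $d<0$, then $z=0$, and $g^-\ge|d|(3\gamma-1)/4\ge0$.

Next, $\hat x+\gamma\hat y=ct+(1-\gamma)z/2$ and $\hat x^2+\hat y^2=2t^2+z^2/2$. Completing squares gives
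$$g^-=M-\frac c2(\hat x-p)^2-\frac c2(\hat y-q)^2+\frac{1-\gamma}2(d-z).$$
We have $\psi(\hat x)\le\frac c2(\hat x-p)^2$, $\psi(\hat y)\le\frac c2(\hat y-q)^2$ and $d-z\le\epsilon$. This proves the first claim.

At $S=O$ we have $t=1/2$, $z=1-\epsilon$, $\hat x=1-\epsilon/2$ and $\hat y=\epsilon/2\le q$. Therefore
$$g^+(O)=1-\frac c4\big(1-(1-\epsilon)^2\big)\ge1-\epsilon,$$
$$s(O)=c\Big(q-\frac\epsilon2\Big)^2\ge\frac{\gamma^2}c-\gamma\epsilon\ge\frac{\gamma^2}c-\epsilon.\qquad\square$$

We call $S$ *revealing* if $d>\epsilon$. On every other set, $g^+$ and $g^-$ agree, and $s$ agrees with
$$s_0(S)=2\psi(|S|/n).$$
The function $s_0$ is nonnegative and supermodular, and does not depend on $O$.

**Lemma 10.** *Fix a list of at most $Q$ sets, and choose $O$ uniformly among the sets of size $m$. The probability that the list contains a revealing set is at most $\epsilon$.*

*Proof.* A set $S$ is revealing exactly when $|S\cap O|$ exceeds its mean $|S|/2$ by more than $\epsilon m/2$. By Hoeffding's inequality [16], a sum of $m$ draws without replacement from a $0/1$ population exceeds its mean by $\theta>0$ with probability at most $\exp(-2\theta^2/m)$. Here this bound is $\exp(-\epsilon^2n/4)$. A union bound completes the proof. □

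### 4.2 Adaptive algorithms

**Theorem 11.** *Let $\alpha,\beta\in[0,1]$. Suppose that on every nonnegative instance with $n$ elements, a randomized algorithm makes at most $Q$ queries and returns a set $A$ with*
$$\mathbb E(g+s)(A)\ge\alpha g(S)+\beta s(S)\quad\text{for every }S.$$
*Then $\alpha\le(1-\beta)/2+3\epsilon$. In particular, its approximation ratio is at most $1/3+2\epsilon$.*

*Proof.* Take $\gamma=1$. Then $\psi(\xi)=(\xi-1/2)^2$, and
$$g^+=2t(1-t)+\frac{z^2}2,\qquad s=\frac12-2t(1-t)+\frac{z^2}2.$$
So $g^++s=1/2+z^2$.

Fix the random bits of the algorithm, and run it on the nonnegative instance $(2t(1-t),s_0)$. This determines a list of at most $Q$ sets, including the output, that does not depend on $O$. If none of these sets is revealing, then by induction on the queries the run on $(g^+,s)$ is identical, and its output has value $1/2$. Otherwise the output has value at most $3/2$.

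By Lemma 10, the expected value over $O$ and the random bits is at most $1/2+\epsilon$. The guarantee for $S=O$, together with Lemma 9, gives
$$\alpha(1-\epsilon)+\beta\big(\tfrac12-\epsilon\big)\le\tfrac12+\epsilon.$$
This proves the first claim, and setting $\alpha=\beta$ proves the second. □

In this instance $\min g^+=\min s=0$, so the bound also applies to the normalization by $U$ in Section 2.2.

The whole line $\alpha=(1-\beta)/2$ is attained in polynomial time. One runs the algorithm of [7], whose expected value is at least $\frac12\max g$, and compares its output with a maximizer of $s$.

### 4.3 Single-batch algorithms

**Theorem 12.** *Let $\alpha,\beta\in[0,1]$. If a single-batch algorithm of cost at most $Q$ certifies $(\alpha,\beta)$ on ground sets of size $n$, then $\alpha\le\alpha^*(\beta)+4\epsilon$.*

*Proof.* Fix $\gamma\in[1/3,1]$ and the random bits of the algorithm. Run the first phase with the oracle $s_0$. Its queries, together with the batch that it then submits to $g$, form a list of at most $Q$ sets that does not depend on $O$.

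Suppose that none of these sets is revealing. Then the algorithm makes these same queries on both $(g^+,s)$ and $(g^-,s)$, and receives the same answers. The third phase uses the same function $s$ in both runs. So the two runs output the same number, and by its validity on $(g^-,s)$ this number is at most $M+\epsilon$.

In the remaining case, the output on $(g^+,s)$ is at most $\max(g^++s)\le M+\epsilon+1$. By Lemma 10, the expected output on $(g^+,s)$, averaged over $O$, is therefore at most $M+2\epsilon$. The guarantee for $S=O$ gives
$$\alpha(1-\epsilon)+\beta(\gamma^2/c-\epsilon)\le M+2\epsilon,$$
and hence
$$\alpha\le\frac{1+(1-2\beta)\gamma^2}{2(1+\gamma)}+4\epsilon.\tag{4}$$

For $\beta\ge1/3$, take $\gamma=1$. The fraction in (4) is then $(1-\beta)/2$.

For $\beta\le1/3$, choose $p$ as in (1) and take $\gamma=1/p-1$, which lies in $[\sqrt2-1,1]\subseteq[1/3,1]$. Then $(1-2\beta)\gamma^2=(1-p)/(1+p)$, and the fraction in (4) equals $p/(1+p)=\alpha^*(\beta)$. □

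The argument also covers estimates that may err in either direction. For $\gamma=\sqrt2-1$ we have $\max g^+\ge1-\epsilon$ and $\max g^-\le\sqrt2-1+\epsilon$. Any non-adaptive algorithm with at most $Q$ queries receives identical answers from these two functions with probability at least $1-\epsilon$.

Table 1 compares the two tradeoffs. They differ exactly when $\beta<1/3$.

| Factor $\beta$ on $s$ | $0$ | $0.1$ | $0.2$ | $1/3$ | $1/2$ |
|---|---|---|---|---|---|
| Factor on $g$, certified from one batch | 0.414 | 0.400 | 0.380 | 0.333 | 0.250 |
| Factor on $g$, with adaptive queries | 0.500 | 0.450 | 0.400 | 0.333 | 0.250 |

Table 1: Optimal factors on nonnegative instances with subexponentially many queries.

## 5 Learning discriminatively structured graphical models

The structure learning algorithm of [1] splits a collection of variables by minimizing the EAR criterion. For variables $\{X_i\}_{i\in V}$ and a class variable $C$, this criterion is $f-g$, where
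$$f(S)=I(X_S;X_{V\setminus S}\mid C),\qquad g(S)=I(X_S;X_{V\setminus S}).\tag{5}$$
In [1] both terms are also conditioned on a candidate separator. Equation (5) is the case in which the separator is independent of everything else.

We now show that the constant in Theorem 6 is optimal even on these instances. The rank function in the proof is of the kind used for oracle lower bounds in [17, 18].

**Theorem 13.** *Let $n\ge4/\epsilon$. Consider a randomized algorithm that makes at most $Q$ queries to the entropies $H(X_S)$ and $H(X_S\mid C)$, and returns a set $A$. There is a joint distribution on finite alphabets, of sizes depending on $n$, for which the functions in (5) satisfy $\Delta(g)>0$ and*
$$\mathbb E(f-g)(A)\ge\min(f-g)+(1-4\epsilon)\Delta(g).$$

*Proof.* Divide $V$ into $m$ fixed pairs. Let $O$ contain one element of each pair, chosen uniformly and independently. Put $r=\lceil(1+\epsilon)m/2\rceil$, so that
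$$r\le m\qquad\text{and}\qquad\epsilon m\le2r-m\le\epsilon m+2\le2\epsilon m.$$
For a set $S$, write $k=|S\cap O|$ and $l=|S\setminus O|$.

*The distribution.* Let $\mathbb F$ be a finite field with more than $m2^n$ elements. We first find vectors $w_i\in\mathbb F^m$, for $i\in V$, with rank function
$$\rho(S)=\min\big\{m,\ \min\{k,r\}+\min\{l,r\}\big\}.$$
In $\mathbb F^r\oplus\mathbb F^r$, give the elements of $O$ distinct Vandermonde vectors in the first summand. Give the other elements distinct Vandermonde vectors in the second. The rank of $S$ is then $\min\{k,r\}+\min\{l,r\}$.

Now apply a uniformly random linear map to $\mathbb F^m$. For each $S$, the image has rank $\rho(S)$ unless a certain minor vanishes. That minor is a nonzero polynomial of degree at most $m$ in the entries of the map. By the Schwartz–Zippel lemma it vanishes with probability at most $m/|\mathbb F|<2^{-n}$. So some map works for all $S$.

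Let $L=\{(w_i\cdot\zeta)_{i\in V}:\zeta\in\mathbb F^m\}$. Let $Z\in\mathbb F^V$ and $Y\in\mathbb F^m$ be independent and uniform. If $i$ lies in the $j$th pair, put $X_i=(Y_j,Z_i)$. Let $C$ consist of $Y$ and the coset $Z+L$. We take logarithms to base $|\mathbb F|$.

*The two terms.* The entropy $H(X_S)$ is $|S|$ plus the number of pairs that meet $S$, and does not depend on $O$. It follows that $g(S)$ is the number of pairs split by $S$. Hence $\Delta(g)=m=g(O)$.

Given $C$, the vector $Y$ is fixed and $Z$ is uniform on a coset of $L$. So $H(X_S\mid C)=\rho(S)$, and $f(S)=\rho(S)+\rho(V\setminus S)-m$. In particular $f(O)=2r-m$, and
$$\min(f-g)\le-(1-2\epsilon)m.\tag{6}$$

*Balanced sets.* Call $S$ balanced if $|k-l|\le\epsilon m$. We claim that a balanced set has $\rho(S)=\min\{m,|S|\}$. This is clear if $k,l\le r$. If $k>r$, then $l>r-\epsilon m\ge m-r$, and both sides equal $m$. The case $l>r$ is symmetric.

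The complement of a balanced set is balanced. So for balanced $S$,
$$f(S)=\min\{|S|,n-|S|\}\ge g(S).\tag{7}$$

*The algorithm.* For fixed $S$, the difference $k-l$ is a sum of at most $m$ independent uniform signs. So $S$ is unbalanced with probability at most $2\exp(-\epsilon^2m/2)$ [16].

Fix the random bits of the algorithm. Run it with the true values of $H(X_S)$, and with $\min\{m,|S|\}$ in place of $H(X_S\mid C)$. These are the entropies of the same construction with $r=m$, and they do not depend on $O$. With probability at least $1-2\epsilon$ over $O$, all the queries of this run and its output are balanced. The true run is then identical, and by (6) and (7) its error is at least $(1-2\epsilon)m$.

The error is never negative. So its expectation over $O$ and the random bits is at least $(1-2\epsilon)^2m\ge(1-4\epsilon)\Delta(g)$. Some choice of $O$ attains this bound. □

The proof shows that, with probability at least $1-2\epsilon$, the algorithm fails to find any split with a negative EAR value. Yet the hidden split has nearly the smallest value that any split could have given $g$, namely $-\max g$.

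The example also applies to the feature selection model of [1], in which information and cost are nondecreasing submodular functions. Adding $|S|$ to both $f$ and $g$ makes them nondecreasing, and changes neither $f-g$ nor $\Delta(g)$.

## 6 Conclusions

The first iteration of the submodular-supermodular procedure has expected additive error at most $\Delta(g)$, and has ratio $1/3$ on nonnegative instances. With subexponentially many value queries, neither constant can be improved by further iterations, by other permutations, or by a different algorithm. These are worst-case statements, and later iterations can still help on particular instances.

Several questions remain. Theorem 13 uses large alphabets and entropy queries, and we do not know the right constant for a binary class or for Gaussian variables. Theorem 12 concerns the value that an algorithm certifies. For $\beta<1/3$, the set that it returns can be better than that value, as [10] reports for $\beta=0$. Finally, we do not know whether the procedure, run to convergence with random permutations, reaches the ratio $1/2$ when $f=0$ and $g\ge0$.
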